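# Low-rank approximation of Gaussian correlation functions with optimal dependence on the order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kressner, Kumar, Nobile and Tobler showed that the $d$-point correlation of a Gaussian random field with $p$-summable Karhunen–Loève eigenvalues, $p<1$, has rank-$M$ approximations with $L^2$ error $O(M^{1/2-1/p})$. Their constant grows superexponentially in $d$, even relative to the norm of the correlation. For $0<p\le1$ and even $d$, we construct symmetric approximations of rank at most $M$ with relative error $O((\rho_d/M)^{1/p-1/2})$ and a constant independent of $d$. Here $\rho_d$ is the stable rank of the correlation tensor. It has order $d^{(b-1)/2}$, where $b$ is the multiplicity of the largest eigenvalue. For every fixed nonconstant field and fixed relative accuracy, we prove that this is the exact order of the canonical and Tensor Train ranks required. The ranks are thus bounded in $d$ when the largest eigenvalue is simple, as it is for Matérn covariances. We also determine the worst-case dependence of the constant on the $p$-sum of the normalized eigenvalues, up to a $p$-dependent factor in its exponent.

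**Keywords:** Gaussian random fields, moment tensors, canonical rank, Tensor Train ranks, sparse cubature, stable rank.

## 1 Introduction

This paper studies how many separable terms are needed to approximate the $d$-point correlation $\mu_f^d$ of a Gaussian random field $f$ on a bounded domain $D$. Correlations of odd order vanish, so $d$ is even throughout. We write $\lambda_1\ge\lambda_2\ge\dots$ for the Karhunen–Loève (KL) eigenvalues, assume $\lambda_1>0$, and set $\gamma_d=(d-1)!!$.

The closest earlier result is due to Kressner, Kumar, Nobile and Tobler [12, Theorem 2.3]. If the eigenvalues are $p$-summable for some $p<1$, then keeping the $M$ largest terms of $\mu_f^d$ in the tensorized KL basis gives an $L^2(D^d)$ error of at most

$$
M^{\frac12-\frac1p}\Big[\gamma_d\Big(\sum_j\lambda_j^p\Big)^{d/2}\Big]^{1/p}. \tag{1}
$$

The norm of $\mu_f^d$ equals $\gamma_d\lambda_1^{d/2}$ up to a factor polynomial in $d$. Hence (1) guarantees a fixed relative accuracy only when $M\ge d^{cd}$ for some $c>0$. The Tensor Train (TT) ranks computed in [12] grow far more slowly, and the authors point out that the available bounds do not account for this.

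We replace (1) by an estimate with the correct dependence on $d$. Put

$$
A_p=\sum_j\Big(\frac{\lambda_j}{\lambda_1}\Big)^p,\qquad \rho_d=\frac{\|\mu_f^d\|^2}{\gamma_d^2\lambda_1^d}.
$$

If $0<p\le1$ and $A_p<\infty$, Theorem 2.7 provides real weights $w_i$ and functions $v_i$ such that

$$
\Big\|\mu_f^d-\sum_{i=1}^Mw_i\,v_i^{\otimes d}\Big\|\le e^{C_pA_p}\Big(\frac{\rho_d}{M}\Big)^{\frac1p-\frac12}\|\mu_f^d\|, \tag{2}
$$

where $C_p$ depends only on $p$. No spectral gap is needed. If $\lambda_2<\lambda_1$, then $\rho_d$ is bounded and the relative error tends to zero uniformly in $d$. We also prove that the factor $\rho_d$ is necessary for every field. When $\lambda_2>0$, no truncation in the tensorized KL basis can satisfy (2) for all $d$ and $M$.

Several other lines of work are related. Sparse tensor approximation of correlations goes back to Schwab and Todor [17]. Rank bounds for Sobolev classes, including dimension-robust bounds for weighted classes, are given in [8, 9, 16]. They are expressed in terms of smoothness norms, whereas (2) is relative to the $L^2$ norm of the tensor. For fixed $d$, Monte Carlo sampling has error of order $(\sum_j\lambda_j)^{d/2}M^{-1/2}$ [1]. With $N$ nonzero eigenvalues, $\mu_f^d$ corresponds to a power of a quadratic form, and its exact rank grows like $d^{N-1}$ [6, 15]. The stable rank bounds the approximate rank of a general symmetric tensor when the error is measured in the weaker spectral norm [5, Theorem 3.1]. We know of no earlier relative $L^2$ bound for these correlations that is uniform in $d$.

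Our approximations come from applying a cubature rule to the expectation that defines $\mu_f^d$. We use Smolyak's construction [18], Gauss–Hermite sparse grids and the cancellation of odd moments (see [2, 4]), and the analysis of the trapezoidal rule by Poisson summation [19].

Two ideas from quantum physics guided the argument. First, $\mu_f^d$ is a pair-correlated state of $d$ bosons. Such a state approaches a product of squeezed states when one mode dominates; see [11], where this is credited to Dziarmaga and Sacha. Second, such states can be approximated by finite superpositions of coherent states [10, 13]; see [3] for lower bounds on the number of terms. The kernel in Lemma 2.4 is the degree-wise overlap of two coherent states.

Section 2 constructs the cubature rule and proves the main estimate. Section 3 contains the lower bounds. Section 4 treats algebraic and exponential eigenvalue decay, and Section 5 treats elliptic equations with Gaussian forcing.

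## 2 Cubature approximation of $d$-point correlations

Let $f$ be a nonconstant Gaussian random element of $L^2(D)$, with covariance operator $K$ and KL expansion

$$
f=\mathbb E[f]+\sum_{j\ge1}\sqrt{\lambda_j}\,Y_j\Phi_j .
$$

The $\Phi_j$ are orthonormal, the $Y_j$ are independent standard normal variables, and $\sum_j\lambda_j<\infty$. Our statements are invariant under shifts and scaling, so we assume

$$
\mathbb E[f]=0,\qquad\lambda_1=1,\qquad d=2k\ge2.
$$

Then $\mu_f^d=\mathbb E[f^{\otimes d}]$. Norms of tensors are $L^2$ norms. In Sections 2 and 3, $C$ denotes an absolute constant and $C_p$ a constant depending only on $p$. Both may change from line to line.

### 2.1 Series expansion and stable rank

Multi-indices are finitely supported, and we use the usual product notation, such as $\lambda^{\mathbf m}=\prod_j\lambda_j^{m_j}$ and $\gamma_{2\mathbf m}=\prod_j\gamma_{2m_j}$, with $\gamma_0=1$. Set

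$$
c_m=\frac{\gamma_{2m}^2}{(2m)!}=\prod_{i=1}^m\frac{2i-1}{2i},\qquad c_{\mathbf m}=\prod_jc_{m_j}.
$$

The $c_m$ are the Taylor coefficients of $(1-u)^{-1/2}$. They decrease from $c_0=1$ and satisfy $c_{m+m'}\ge c_mc_{m'}$, $c_m\ge2^{-m}$, and $c_m\ge1/(2\sqrt m)$ for $m\ge1$.

For a finitely supported real sequence $y$, let $f_y=\sum_j\sqrt{\lambda_j}\,y_j\Phi_j$. For $|\boldsymbol\nu|=d$, let $\Phi_{\boldsymbol\nu}$ be the sum of all distinct products $\Phi_{i_1}\otimes\dots\otimes\Phi_{i_d}$ in which each index $j$ occurs $\nu_j$ times. These tensors are orthogonal, $\|\Phi_{\boldsymbol\nu}\|^2=d!/\boldsymbol\nu!$, and

$$
f_y^{\otimes d}=\sum_{|\boldsymbol\nu|=d}\lambda^{\boldsymbol\nu/2}y^{\boldsymbol\nu}\Phi_{\boldsymbol\nu}.
$$

A linear functional $Q$ on polynomials in $y$ acts on this expansion term by term, and we denote the result by $Q[f^{\otimes d}]$. A *rule* is a finite real linear combination of point evaluations, and $\sharp Q$ is its number of nodes. For a rule,

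$$
Q[f^{\otimes d}]=\sum_{i=1}^{\sharp Q}w_i\,f_{y^{(i)}}^{\otimes d}.
$$

This tensor is symmetric. Its canonical (CP) rank and all its TT ranks [14] are at most $\sharp Q$.

Call $Q$ *even* if $Q[y^{\boldsymbol\nu}]=0$ whenever some $\nu_j$ is odd, and write $\widehat Q(\mathbf m)=Q[y^{2\mathbf m}]/\gamma_{2\mathbf m}$. For even $Q$, orthogonality gives

$$
\|Q[f^{\otimes d}]\|^2=d!\sum_{|\mathbf m|=k}c_{\mathbf m}\lambda^{2\mathbf m}\,\widehat Q(\mathbf m)^2. \tag{3}
$$

The expectation is even with $\widehat{\mathbb E}=1$, so

$$
\rho_d=c_k^{-1}\sum_{|\mathbf m|=k}c_{\mathbf m}\lambda^{2\mathbf m}. \tag{4}
$$

By Hölder's inequality, the largest inner product of $\mu_f^d$ with a rank-one tensor of norm one is $\gamma_d$. Thus $\rho_d$ is the squared ratio of the $L^2$ norm to the spectral norm, which is called the *stable rank*.

**Lemma 2.1.** *Let $b$ be the multiplicity of $\lambda_1$, and let $P_k=\prod_{i=1}^k\big(1+\frac{b-1}{2i-1}\big)$. Then*

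$$
1\le P_k\le\rho_d\le P_k\prod_{j>b}(1-\lambda_j^2)^{-1}.
$$

*In particular, $\rho_d\asymp d^{(b-1)/2}$, with constants depending on the field.*

*Proof.* The coefficient of $u^r$ in $(1-u)^{-b/2}$ is $c_rP_r$. Summing over the first $b$ components in (4) therefore gives

$$
\rho_d=\sum_{\mathbf m}P_{k-|\mathbf m|}\,\frac{c_{k-|\mathbf m|}\,c_{\mathbf m}}{c_k}\,\lambda^{2\mathbf m},
$$

where $\mathbf m$ is supported on $\{j>b\}$ and $|\mathbf m|\le k$. The term $\mathbf m=0$ equals $P_k$. In every term the fraction is at most $1$ and $P_{k-|\mathbf m|}\le P_k$. Finally, $\log P_k=\frac{b-1}2\log k+O(1)$. □

### 2.2 Gauss–Hermite rules for the small eigenvalues

Let $G_\ell$ be the Gauss rule with $\ell+1$ nodes for the standard normal distribution. In particular, $G_0$ is evaluation at $0$. Set $G_{-1}=0$, $\Delta_\ell=G_\ell-G_{\ell-1}$ and $\Delta_{\boldsymbol\ell}=\bigotimes_j\Delta_{\ell_j}$.

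**Lemma 2.2.** *The rule $\Delta_{\boldsymbol\ell}$ is even and has at most $\prod_j(2\ell_j+1)$ nodes. For every $\mathbf m$, the numbers $\widehat\Delta_{\boldsymbol\ell}(\mathbf m)$ are nonnegative, vanish unless $\boldsymbol\ell\le\mathbf m$ componentwise, and sum to $1$ over $\boldsymbol\ell$.*

*Proof.* It suffices to treat one variable. By [7], $G_\ell[y^\nu]$ is the upper left entry of the $\nu$-th power of the Jacobi matrix. This is the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt\ell$. The entry vanishes for odd $\nu$. It is nondecreasing in $\ell$, because the matrices are nested and entrywise nonnegative. Exactness up to degree $2\ell+1$ gives $\widehat G_\ell(m)=1$ for $\ell\ge m$. □

### 2.3 Trapezoidal rules for the large eigenvalues

Let $n$ be the number of eigenvalues greater than $1/6$. Then $1\le n\le36A_2\le36A_p$ for $p\le1$. Put

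$$
g=\sum_{j\le n}\sqrt{\lambda_j}\,Y_j\Phi_j .
$$

We identify $g$ with its coordinate vector $z\in\mathbb R^n$, so that $z_j=\sqrt{\lambda_j}\,y_j$, and we denote its density by $\varphi$. Let $\rho_d'\le\rho_d$ be the quantity (4) for $g$, with $\rho'_0=1$.

The integral $\int z^{\otimes d}\varphi(z)\,dz$ is concentrated where

$$
V(z)=U(z)+\sum_{j\le n}(1-\lambda_j)z_j^2,\qquad U(z)=(|z|-\sqrt d)^2,
$$

is small. The next lemma bounds the size of this region by the stable rank. Define

$$
\eta=\min\{1,n/d\},\qquad a_j=1-\lambda_j+\eta,\qquad B=\prod_{j=2}^na_j^{-1/2}.
$$

We call a measure $\sigma$ on $\mathbb R^n$ *admissible* if it is Lebesgue measure, or if it is $h_1\cdots h_n$ times counting measure on a grid $h_1\mathbb Z\times\dots\times h_n\mathbb Z$ with $0<h_j\le1$.

**Lemma 2.3.** *We have $B\le8^n\min\{\rho'_d,\rho'_{d-2}\}$. Moreover, for admissible $\sigma$ and $0<\delta\le1$,*

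$$
\int e^{-\delta V}d\sigma\le(C/\delta)^nB.
$$

*Proof.* Let $N_j=\lfloor1/(4a_j)\rfloor$ for $2\le j\le n$. If $\eta=1$, all $N_j$ vanish. Otherwise $N_j\le d/(4n)$. In both cases $\sum_jN_j\le k-1$.

In formula (4) for $\rho'_d$ or $\rho'_{d-2}$, keep only the terms with $m_j\le N_j$ for $j\ge2$. Since $c_m$ decreases, and $\lambda_j^{2N_j}\ge1-2N_j(1-\lambda_j)\ge\frac12$, we obtain

$$
\min\{\rho'_d,\rho'_{d-2}\}\ge\prod_{j=2}^n\sum_{m=0}^{N_j}c_m\lambda_j^{2m}\ge\prod_{j=2}^n\frac{\sqrt{N_j+1}}4\ge8^{-n}B.
$$

For the integral, first let $\sigma$ be Lebesgue measure. From $|z|^2\le2d+2U$ we get $\eta|z|^2\le2n+2U$, and hence

$$
\widetilde V(z):=U(z)+\sum_ja_jz_j^2\le3V(z)+2n .
$$

It is therefore enough to bound $\int e^{-\delta\widetilde V/3}dz$. Split $\mathbb R^n$ into $n$ regions according to which $|z_i|$ is largest. On the $i$-th region, exchanging $z_1$ and $z_i$ does not increase $\widetilde V$, because $a_1\le a_i$. So the first region gives the largest contribution.

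On that region, the derivative of $|z|$ with respect to $|z_1|$ is at least $n^{-1/2}$. The integral of $e^{-\delta U/3}$ in $z_1$ is thus at most $2\sqrt n\sqrt{3\pi/\delta}$. Integrating over the other variables gives

$$
\int e^{-\delta\widetilde V/3}dz\le2n^{3/2}(3\pi/\delta)^{n/2}B.
$$

Now let $\sigma$ be a grid measure. The function $\sqrt V$ is $\sqrt2$-Lipschitz, so $V(z')\le2V(z)+n$ for all $z'$ in the cell centered at a grid point $z$. Consequently $\int e^{-\delta V}d\sigma\le e^{n/2}\int e^{-\delta V/2}dz$. □

We next bound the contribution from outside this region. The proof uses the near orthogonality of the tensor powers of distant points.

**Lemma 2.4.** *Let $\sigma$ be admissible, $t\ge0$, $0\le r\le k$ and $d'=d-2r$. Then*

$$
\frac1{d'!}\Big\|\int_{V\ge t}z^{\otimes d'}\varphi(z)\,d\sigma(z)\Big\|^2\le C^nB\,d^{-1/2}e^{2r-t/8}.
$$

*Proof.* Stirling's lower bound and the inequality $\log v\le v-1$ give, for $u\ge0$,

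$$
\chi(u):=\frac{e^{-u}u^{d'}}{d'!}\le(d'+1)^{-1/2}e^{-(\sqrt u-\sqrt{d'})^2}. \tag{5}
$$

For $d'=0$ this is an equality. Consider the nonnegative kernel

$$
F(z,z')=\frac{\langle z,z'\rangle^{d'}}{d'!}\,e^{-|z|^2/2-|z'|^2/2},
$$

and put $\theta=\min\{|z-z'|,|z+z'|\}$. Then

$$
F=\chi(|\langle z,z'\rangle|)\,e^{-\theta^2/2}\le(d'+1)^{-1/2}e^{-\theta^2/2},\qquad F\le\sqrt{\chi(|z|^2)\chi(|z'|^2)}.
$$

Take the geometric mean of the two bounds and apply (5). We have $(|z|-\sqrt{d'})^2\ge U(z)/2-2r$ and $(d'+1)^{-1}\le(2r+1)/d\le e^{2r}/d$. It follows that

$$
F(z,z')\le d^{-1/2}e^{2r}\,e^{-\theta^2/4-U(z)/8-U(z')/8}.
$$

Since $2\pi\lambda_j>1$ for $j\le n$, we also have $\varphi(z)e^{|z|^2/2}\le\exp\big(-\frac12\sum_j(1-\lambda_j)z_j^2\big)$. Expanding the squared norm as a double integral now bounds the left side of the lemma by

$$
d^{-1/2}e^{2r}\int_{V\ge t}\int_{V\ge t}e^{-\theta^2/4}\,e^{-V(z)/8}e^{-V(z')/8}\,d\sigma(z')\,d\sigma(z).
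$$

For every $z$, $\int e^{-\theta^2/4}d\sigma(z')\le2(1+2\sqrt\pi)^n$. By symmetry and $2uv\le u^2+v^2$, the double integral is at most

$$
C^n\int_{V\ge t}e^{-V/4}d\sigma\le C^ne^{-t/8}\int e^{-V/8}d\sigma .
$$

Lemma 2.3 completes the proof. □

**Lemma 2.5.** *There are even rules $R_0=0,R_1,R_2,\dots$ in the variables $y_1,\dots,y_n$ such that, for all $L\ge0$, $0\le r\le k$ and $0<\delta\le1$,*

$$
\frac{\|(\mathbb E-R_L)[g^{\otimes(d-2r)}]\|^2}{(d-2r)!}\le C^nB\,d^{-1/2}e^{2r-2L}, \tag{6}
$$

$$
\sharp R_L\le(C/\delta)^{3n}B\,e^{\delta L}. \tag{7}
$$

*Proof.* *One variable.* Let $Y$ be standard normal. For $0\le i\le m$ we have $\gamma_{2m-2i}\,m!/(m-i)!\le\gamma_{2m}$, so the binomial theorem gives $\mathbb E(Y^2+v^2)^m\le\gamma_{2m}e^{v^2}$. Shifting the line of integration by $\mathrm i\xi/3$ yields, for real $\xi$,

$$
\big|\mathbb E[Y^{2m}e^{\mathrm i\xi Y}]\big|\le e^{-\xi^2/3+\xi^2/18}\,\mathbb E(Y^2+\xi^2/9)^m\le\gamma_{2m}e^{-\xi^2/6}.
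$$

Set $T_0=0$, and for integers $q\ge1$ define the infinite trapezoidal sum

$$
T_q[\psi]=\frac1{q\sqrt{2\pi}}\sum_{y\in q^{-1}\mathbb Z}\psi(y)e^{-y^2/2}.
$$

By Poisson summation, $T_q[y^{2m}]=\sum_{l\in\mathbb Z}\mathbb E[Y^{2m}e^{2\pi\mathrm ilqY}]$. Hence, for all $m$,

$$
|\widehat T_q(m)-1|\le2\sum_{l\ge1}e^{-6lq}\le e^{-2q}.
$$

The bound $|\widehat T_q(m)-1|\le e^{-2q}$ also holds for $q=0$.

*Several variables.* With $\mathbf q$ ranging over $\{1,2,\dots\}^n$, let

$$
S_L=\sum_{|\mathbf q|\le L}\ \bigotimes_{j=1}^n(T_{q_j}-T_{q_j-1}).
$$

This functional is even, and

$$
|1-\widehat S_L(\mathbf m)|\le9^n\sum_{|\mathbf q|>L}e^{-2|\mathbf q|}\le9^ne^{-L}.
$$

By (3), $\|(\mathbb E-S_L)[g^{\otimes(d-2r)}]\|\le9^ne^{-L}\|\mathbb E[g^{\otimes(d-2r)}]\|$. Lemma 2.4, with Lebesgue measure and $t=0$, shows that (6) holds with $S_L$ in place of $R_L$.

*Truncation.* Define $R_L$ by deleting from $S_L$ all nodes with $V\ge32L$. Finitely many nodes remain. The rule is even because $V$ is invariant under sign changes of the coordinates, and $R_0=0$.

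The functional $S_L$ is a linear combination of the products $T_{\mathbf q}=\bigotimes_jT_{q_j}$ with $|\mathbf q|\le L$. Its coefficients have modulus at most $2^n$, and there are at most $e^L\sum_{\mathbf q}e^{-|\mathbf q|}\le e^L$ such products. In the variable $z$, the product $T_{\mathbf q}$ is integration against $\varphi\,d\sigma$ for the grid with $h_j=\sqrt{\lambda_j}/q_j$. Lemma 2.4 with $t=32L$ and the triangle inequality give

$$
\frac{\|(S_L-R_L)[g^{\otimes(d-2r)}]\|^2}{(d-2r)!}\le(2^ne^L)^2\,C^nB\,d^{-1/2}e^{2r-4L}.
$$

This proves (6).

*Counting nodes.* By Lemma 2.3, the number of nodes retained from $T_{\mathbf q}$ is

$$
\frac{\sigma(V<32L)}{h_1\cdots h_n}\le6^{n/2}q_1\cdots q_n\,e^{\delta L/2}\int e^{-\delta V/64}d\sigma\le q_1\cdots q_n\,e^{\delta L/2}(C/\delta)^nB.
$$

Finally,

$$
\sum_{|\mathbf q|\le L}q_1\cdots q_n\le e^{\delta L/2}\Big(\sum_{q\ge1}qe^{-\delta q/2}\Big)^n\le e^{\delta L/2}(4/\delta^2)^n,
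$$

which gives (7). □

### 2.4 The combined rule and its error

For $j>n$, put $\beta_j=e\lambda_j$, so that $\beta_j<\frac12$.

**Lemma 2.6.** *Let $0<p\le1$ and $A_p<\infty$. With a sufficiently large absolute constant $C_0$, set*

$$
X_p=(C_0/p)^{3n}\prod_{j>n}(1-\beta_j^p)^{-3}.
$$

*For every $M\ge1$ there is a rule $Q$ with $\sharp Q\le M$ and*

$$
\|\mu_f^d-Q[f^{\otimes d}]\|\le X_p^{1/p}\,(\rho_d/M)^{\frac1p-\frac12}\,\|\mu_f^d\|. \tag{8}
$$

*In addition, $\rho_d\le e^{CA_2}\rho'_{d-2}$.*

*Proof.* In this proof, $\boldsymbol\ell$ and $\mathbf m$ are supported on $\{j>n\}$, and $\mathbf m'$ is supported on $\{j\le n\}$. For $\tau>0$, let $L(\boldsymbol\ell)$ be the least integer $L\ge0$ with $\beta^{\boldsymbol\ell}e^{-L}\le\tau$. It is nonincreasing in $\boldsymbol\ell$ and positive for only finitely many $\boldsymbol\ell$. Define the even rule

$$
Q=\sum_{\boldsymbol\ell}R_{L(\boldsymbol\ell)}\otimes\Delta_{\boldsymbol\ell}.
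$$

By Lemma 2.2,

$$
1-\widehat Q(\mathbf m',\mathbf m)=\sum_{\boldsymbol\ell\le\mathbf m}\widehat\Delta_{\boldsymbol\ell}(\mathbf m)\big(1-\widehat R_{L(\boldsymbol\ell)}(\mathbf m')\big),
$$

and the right side is a convex combination. Insert it into (3), apply Jensen's inequality, and sum over $\mathbf m'$ using (3) for $g$. This gives

$$
\frac{\|\mu_f^d-Q[f^{\otimes d}]\|^2}{d!}\le\sum_{|\mathbf m|\le k}c_{\mathbf m}\lambda^{2\mathbf m}\sum_{\boldsymbol\ell\le\mathbf m}\widehat\Delta_{\boldsymbol\ell}(\mathbf m)\,\frac{\|(\mathbb E-R_{L(\boldsymbol\ell)})[g^{\otimes(d-2|\mathbf m|)}]\|^2}{(d-2|\mathbf m|)!}.
$$

Now apply (6), noting that $L(\boldsymbol\ell)\ge L(\mathbf m)$ and $c_{\mathbf m}\le1$. Since $d!\,d^{-1/2}\le\sqrt2\,d!\,c_k=\sqrt2\,\gamma_d^2$, we obtain

$$
\|\mu_f^d-Q[f^{\otimes d}]\|^2\le C^nB\,\gamma_d^2\sum_{\mathbf m}\min\{\beta^{\mathbf m},\tau\}^2. \tag{9}
$$

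For $\tau=1$ the rule is zero, and (9) gives $\rho_d\le C^nB\prod_{j>n}(1-\beta_j^2)^{-1}$. Together with Lemma 2.3, this proves the last assertion.

For general $\tau$, the sum in (9) is at most $\tau^{2-p}\prod_{j>n}(1-\beta_j^p)^{-1}$. To count nodes, use (7) with $\delta=p$. If $L(\boldsymbol\ell)>0$, then $e^{L(\boldsymbol\ell)}\le e\beta^{\boldsymbol\ell}/\tau$. Hence

$$
\sharp Q\le(C/p)^{3n}B\,\tau^{-p}\prod_{j>n}\sum_{\ell\ge0}(2\ell+1)\beta_j^{p\ell}\le(C/p)^{3n}B\,\tau^{-p}\prod_{j>n}(1-\beta_j^p)^{-3}.
$$

Because $B\le8^n\rho_d$, we have shown

$$
\|\mu_f^d-Q[f^{\otimes d}]\|^2\le X_p\,\tau^{2-p}\|\mu_f^d\|^2,\qquad\sharp Q\le X_p\,\rho_d\,\tau^{-p}. \tag{10}
$$

The choice $\tau=(X_p\rho_d/M)^{1/p}$ gives (8). □

We can now prove our main result.

**Theorem 2.7.** *Let $0<p\le1$ and $A_p<\infty$. For every even $d\ge2$ and every integer $M\ge1$, there are real weights $w_i$ and finitely supported nodes $y^{(i)}$ such that*

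$$
\Big\|\mu_f^d-\sum_{i=1}^Mw_i\,f_{y^{(i)}}^{\otimes d}\Big\|\le\Big(1+\frac{A_p}d\Big)^{C_pd}\Big(\frac{\rho_d}M\Big)^{\frac1p-\frac12}\|\mu_f^d\|, \tag{11}
$$

*where $C_p$ depends only on $p$. The first factor on the right is at most $e^{C_pA_p}$. If $\lambda_2<\lambda_1$, the relative error is $O(M^{1/2-1/p})$ uniformly in $d$.*

*Proof.* Suppose first that $d\ge A_p$. From $n\le36A_p$ and $-\log(1-\beta_j^p)\le\beta_j^p/(1-2^{-p})$ we get $\log X_p\le C_pA_p$. Also $A_p\le2d\log(1+A_p/d)$. So (11) follows from (8).

Suppose next that $d<A_p$. Here Gauss–Hermite rules suffice in all variables. Put

$$
h=\sum_{|\mathbf m|=k}\lambda^{p\mathbf m},\qquad\Lambda=\{\mathbf m:|\mathbf m|=k,\ \lambda^{\mathbf m}>\tau\}.
$$

Let $Q$ be the sum of the $\Delta_{\boldsymbol\ell}$ over all $\boldsymbol\ell$ such that $\boldsymbol\ell\le\mathbf m$ for some $\mathbf m\in\Lambda$. By Lemma 2.2, $0\le\widehat Q\le1$ everywhere and $\widehat Q=1$ on $\Lambda$. Thus (3) gives

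$$
\|\mu_f^d-Q[f^{\otimes d}]\|^2\le d!\,h\,\tau^{2-p}\le2^kh\,\tau^{2-p}\|\mu_f^d\|^2,
$$

and the number of nodes satisfies

$$
\sharp Q\le\sum_{\mathbf m\in\Lambda}\prod_j(m_j+1)^2\le4^kh\,\tau^{-p}.
$$

Therefore (10), and with it (8), holds with $4^kh$ in place of $X_p$. Taking $u=k/A_p\le\frac12$, we find

$$
h\le u^{-k}\prod_j(1-u\lambda_j^p)^{-1}\le u^{-k}e^{2uA_p}=(2e^2A_p/d)^k.
$$

Hence $4^kh\le(1+A_p/d)^{7k}$, which proves (11). The last assertion follows from Lemma 2.1. □

**Remark 2.8 (Comparison with series truncation).** The case $p=1$ applies to every field. Without the normalization $\lambda_1=1$, the coefficients of $M^{1/2-1/p}$ in (1) and (2) are

$$
\lambda_1^{d/2}\,\gamma_d^{1/p}A_p^{d/(2p)}\qquad\text{and}\qquad\lambda_1^{d/2}\,\gamma_d\,e^{C_pA_p}\rho_d^{1/p}.
$$

For every fixed field with $A_p<\infty$ and $p<1$, their ratio grows superexponentially in $d$. We have not optimized $C_p$, so (1) may be numerically smaller at low orders. The weights $w_i$ can have either sign.

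## 3 Limits of tensor compression for $d$-point correlations

Let $\varepsilon_d(M)$ be the infimum of the relative error over all rules with at most $M$ nodes. Let $\underline\varepsilon_d(M)$ be the infimum over all tensors whose $(1,\dots,k)$-matricization has rank at most $M$. The best relative errors at CP rank $M$ and at maximal TT rank $M$ both lie between $\underline\varepsilon_d(M)$ and $\varepsilon_d(M)$.

### 3.1 The middle matricization

The $(1,\dots,k)$-matricization of $\mu_f^d$ is the positive semidefinite operator $\Gamma_k$ on $L^2(D^k)$ defined by

$$
\langle\Gamma_kv,w\rangle=\mathbb E\big[\langle f^{\otimes k},v\rangle\langle f^{\otimes k},w\rangle\big].
$$

By the Eckart–Young theorem, $\underline\varepsilon_d(M)^2\|\mu_f^d\|^2$ is the sum of its squared eigenvalues after the $M$ largest have been removed. Compression to a subspace increases neither ranks nor Hilbert–Schmidt norms. The corresponding sum for any compression of $\Gamma_k$ is therefore a lower bound.

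**Lemma 3.1.** *The operator norm of $\Gamma_k$ is at most $2^{1+A_2/2}\gamma_d$.*

*Proof.* By (3) and passage to the limit, we may assume that the KL expansion is finite. The nonzero eigenvalues of $\Gamma_k$ are those of the integral operator with kernel $\langle f_y,f_{y'}\rangle^k$ with respect to standard Gaussian measure.

Concavity of the logarithm gives $\log\gamma_d\ge\frac12\int_0^d\log u\,du=k\log(d/e)$. Hence

$$
|u|^k\le(d/e)^ke^{|u|/2}\le\gamma_d\,(e^{u/2}+e^{-u/2}).
$$

Put $\alpha_j=\frac12\big(1-\sqrt{1-\lambda_j^2}\big)$, so that $4\alpha_j(1-\alpha_j)=\lambda_j^2$. Then

$$
\mathbb E\,e^{\pm\lambda_jy_jY_j/2+\alpha_jY_j^2/2}=(1-\alpha_j)^{-1/2}e^{\alpha_jy_j^2/2}.
$$

Schur's test with the function $\exp(\frac12\sum_j\alpha_jy_j^2)$ bounds the norm by $2\gamma_d\prod_j(1-\alpha_j)^{-1/2}$. It remains to use $1-\alpha_j\ge1-\lambda_j^2/2\ge2^{-\lambda_j^2}$. □

**Theorem 3.2.** *For every field, every even $d\ge2$ and every $M\ge1$,*

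$$
\underline\varepsilon_d(M)^2\ge1-2^{2+A_2}\frac M{\rho_d} \tag{12}
$$

*and*

$$
\underline\varepsilon_d(M)^2\ge e^{-CA_2}\sum_{j>e^{CA_2}(1+M/\rho_d)}\lambda_j^2. \tag{13}
$$

*Proof.* The squared eigenvalues of $\Gamma_k$ sum to $\rho_d\gamma_d^2$, so (12) follows from Lemma 3.1.

For (13), let $H_0$ be the span of $\Phi_1,\dots,\Phi_n$. For $j>n$ and $v\in H_0^{\otimes(k-1)}$, define $J_jv$ by inserting a factor $\Phi_j$ into $v$ at each of the $k$ positions, summing, and dividing by $\sqrt k$. The maps $J_j$ are isometries with mutually orthogonal ranges, and

$$
\langle f^{\otimes k},J_jv\rangle=\sqrt{k\lambda_j}\;Y_j\,\langle g^{\otimes(k-1)},v\rangle .
$$

The compression of $\Gamma_k$ to the sum of these ranges is therefore $\bigoplus_{j>n}k\lambda_j\Gamma'$. Here $\Gamma'$ is the middle matricization of $\mathbb E[g^{\otimes(d-2)}]$, with $\Gamma'=1$ if $k=1$.

Put $R=2^{-3-A_2}\rho'_{d-2}$ and remove any $M$ eigenvalues from this direct sum. At most $M/R$ blocks lose more than $R$ eigenvalues. By Lemma 3.1 for $g$, every other block keeps at least half of its squared Hilbert–Schmidt norm. Thus

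$$
\underline\varepsilon_d(M)^2\rho_d\gamma_d^2\ge\tfrac12k^2\rho'_{d-2}\gamma_{d-2}^2\sum_{j>n+M/R}\lambda_j^2 .
$$

Now use $k\gamma_{d-2}\ge\gamma_d/2$, $n\le36A_2$, and the last assertion of Lemma 2.6. □

For a field with $\lambda_j\asymp j^{-s}$ and $s>1$, inequality (13) gives

$$
\underline\varepsilon_d(M)\ge c\,(\rho_d/M)^{s-1/2}\qquad(M\ge\rho_d),
$$

with $c>0$ independent of $d$ and $M$. Such eigenvalues are $p$-summable whenever $s>1/p$. Hence the exponent in (11) cannot be increased, and the rank is correctly measured in multiples of $\rho_d$.

**Corollary 3.3.** *Fix a field whose largest eigenvalue has multiplicity $b$, and fix $0<\epsilon<1$. As a function of even $d$, the least rank that achieves relative error $\epsilon$ has order $d^{(b-1)/2}$. This holds for the real symmetric rank, the CP rank and the maximal TT rank. These ranks are bounded in $d$ if and only if $b=1$.*

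*Proof.* Combine Theorem 2.7 for $p=1$, inequality (12) and Lemma 2.1. □

### 3.2 Dependence on the eigenvalue sum

**Lemma 3.4.** *Suppose there are at least $2M$ sets $I\subset\{2,3,\dots\}$ with $\sharp I\le k$ and $\prod_{j\in I}(\lambda_j/2)\ge\tau$. Then $\underline\varepsilon_d(M)\ge\tau\sqrt{M/\rho_d}$.*

*Proof.* For such a set, of size $r$, define $\boldsymbol\nu$ by $\nu_1=k-r$, $\nu_j=1$ for $j\in I$, and $\nu_j=0$ otherwise. The order-$k$ tensors $v_I=\Phi_{\boldsymbol\nu}/\|\Phi_{\boldsymbol\nu}\|$ are orthonormal. If $I\ne I'$, then $\langle\Gamma_kv_I,v_{I'}\rangle=0$, because some $Y_j$ occurs to the first power. Moreover,

$$
\langle\Gamma_kv_I,v_I\rangle=\frac{k!}{(k-r)!}\,\gamma_{d-2r}\prod_{j\in I}\lambda_j\ge\gamma_d\prod_{j\in I}\frac{\lambda_j}2\ge\gamma_d\tau .
$$

This compression has at least $2M$ eigenvalues that are at least $\gamma_d\tau$, and at least $M$ of them remain after removal. □

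The next result shows that the first factor in (11) has the right form.

**Proposition 3.5.** *Let $0<p\le1$, $A\ge8$ and $d\ge2$ be even. Suppose that $\underline\varepsilon_d(M)\le\Theta\,(\rho_d/M)^{1/p-1/2}$ for all $M$ and all fields with $A_p=A$. Then*

$$
\Theta^p\ge\tfrac12(1+A/d)^{d/24}.
$$

*Proof.* For large $N$, take $\lambda_2=\dots=\lambda_{N+1}=((A-1)/N)^{1/p}$ and let all later eigenvalues be zero. By Lemma 2.1, $\rho_d\to1$ as $N\to\infty$.

For $1\le r\le k$, apply Lemma 3.4 to the $r$-element subsets of $\{2,\dots,N+1\}$, with $M=\lfloor\frac12\binom Nr\rfloor$. It gives $\Theta^p\ge(\lambda_2/2)^{rp}M/\rho_d$. Letting $N\to\infty$, we find

$$
\Theta^p\ge\frac1{2\,r!}\Big(\frac{A-1}{2^p}\Big)^r\ge\frac12\Big(\frac A{4r}\Big)^r .
$$

Choose $r=\min\{k,\lfloor A/8\rfloor\}$. If $r=k$, then $u=A/(2d)\ge2$ and $1+A/d=1+2u\le u^3$. So the last power is at least $(1+A/d)^{d/6}$. Otherwise $r\ge A/16$, and the power is at least $2^r\ge e^{A/24}\ge(1+A/d)^{d/24}$. □

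### 3.3 Truncation in the tensorized KL basis

Theorem 2.7 could not have been obtained from a sharper analysis of the truncation behind (1).

**Proposition 3.6.** *Fix $0<p\le1$ and a field with $\lambda_2>0$. There is $c>0$ such that, for all sufficiently large even $d$, some $M\ge1$ has the following property. Every linear combination of $M$ products $\Phi_{i_1}\otimes\dots\otimes\Phi_{i_d}$ has relative error at least $e^{cd}(\rho_d/M)^{1/p-1/2}$.*

*Proof.* Let $1\le r<k$. There are $\binom d{2r}$ products with $2r$ factors $\Phi_2$ and all other factors $\Phi_1$. They have equal coefficients in $\mu_f^d$, and their total contribution to $\|\mu_f^d\|^2$ is

$$
d!\,c_{k-r}c_r\lambda_2^{2r}\ge\gamma_d^2(\lambda_2^2/2)^r .
$$

Take $M=\lfloor\frac12\binom d{2r}\rfloor\ge\frac13(k/r)^{2r}$. At least half of these products are omitted, so the relative error $\epsilon$ satisfies

$$
\epsilon\,(M/\rho_d)^{\frac1p-\frac12}\ge(3\rho_d)^{-1/p}\Big[\frac{\lambda_2}{\sqrt2}\Big(\frac kr\Big)^{\frac2p-1}\Big]^r .
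$$

For $r=\lfloor\lambda_2k/4\rfloor$, the bracket is at least $2$. Since $\rho_d$ grows at most polynomially, the claim follows. □

## 4 Uniform rates for two types of eigenvalue decay

In this section, constants may depend on the field, but not on $d$ or $M$.

### 4.1 Matérn covariance

The following is the classical Perron–Frobenius–Jentzsch argument.

**Lemma 4.1.** *If $\langle Kv,w\rangle>0$ for all nonzero $v,w\ge0$ in $L^2(D)$, then $\lambda_2<\lambda_1$.*

*Proof.* Let $v$ be an eigenfunction for $\lambda_1$. Then

$$
\lambda_1\|v\|^2\ge\langle K|v|,|v|\rangle=\lambda_1\|v\|^2+4\langle Kv_+,v_-\rangle,
$$

so $v$ has one sign. Two orthogonal nonnegative eigenfunctions $v,w$ for $\lambda_1$ would satisfy $\langle Kv,w\rangle=0$, which is excluded. □

Matérn covariances are strictly positive, so the lemma applies to them. On a box, their eigenvalues have order $j^{-s}$ with $s=1+2\kappa/\dim D$, where $\kappa$ is the smoothness parameter; see [12, Section 2] and the references there. The next result covers these fields.

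**Corollary 4.2.** *Suppose that $\lambda_2<\lambda_1$ and $\lambda_j\asymp j^{-s}$ with $s>1$. There are $c,C>0$ such that, for all large $M$,*

$$
M^{\frac12-s}e^{c\sqrt{\log M}}\le\sup_d\underline\varepsilon_d(M)\le\sup_d\varepsilon_d(M)\le M^{\frac12-s}e^{C\sqrt{\log M}}.
$$

*Proof.* By Lemma 2.1, $\rho_d$ is bounded. For the upper bound, take $1/p=s-\delta$ with $\delta=(\log M)^{-1/2}$. For large $M$ we have $1/s<p\le1$ and $A_p\le C/\delta$. Hence $\log X_p\le C/\delta$, and (8) gives the claim.

For the lower bound, choose $c_*>0$ with $\lambda_j/2\ge c_*j^{-s}$ for all $j$. Fix an integer $N\ge2$ with $c_*(N/2)^s\ge e$. Put $r=\lfloor\sqrt{\log_2M/(4N)}\rfloor$, and let $L$ be the least integer with $N^r2^L\ge2M$. For large $M$ we have $r\ge1$, $L\ge3Nr^2$ and $2^L<4MN^{-r}$.

Choose integers $1\le l_1<\dots<l_r\le Nr$, and put $l_0=L-\sum_{i=1}^rl_i>Nr$. Form a set $I$ by selecting one integer from each interval $[2^{l_i},2^{l_i+1})$, $0\le i\le r$. This produces $\binom{Nr}r2^L\ge2M$ distinct sets, and each satisfies

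$$
\prod_{j\in I}\frac{\lambda_j}2\ge c_*^{r+1}2^{-s(L+r+1)}\ge c_*8^{-s}e^rM^{-s}.
$$

Lemma 3.4, with any $k\ge r+1$, finishes the proof. □

### 4.2 Exponential decay

For exponentially decaying eigenvalues, [12, Remark 2.4] derives an approximate bound whose decaying factor is $\exp(-cM^{2/d})$. This is faster than any power of $M$ for fixed $d$, but it degenerates as $d$ grows. The best rate that holds uniformly in $d$ is as follows.

**Corollary 4.3.** *Suppose that $\lambda_2<\lambda_1$ and $\lambda_j\asymp e^{-sj}$ with $s>0$. There are $c,C>0$ such that, for all large $M$,*

$$
e^{-C(\log M)^2}\le\sup_d\underline\varepsilon_d(M)\le\sup_d\varepsilon_d(M)\le e^{-c(\log M)^2}.
$$

*Proof.* There is $s'>0$ such that $\beta_j\le e^{-s'j}$ for all $j>n$. Therefore

$$
-\sum_{j>n}\log(1-\beta_j^p)\le-\int_0^\infty\log(1-e^{-s'pu})\,du=\frac{\pi^2}{6s'p}.
$$

It follows that $\log X_p\le C_1/p$ for all $0<p\le1$, with $C_1$ independent of $p$. Write $t=\log(M/\sup_d\rho_d)$. For $t\ge0$, inequality (8) gives

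$$
\log\varepsilon_d(M)\le\frac{C_1}{p^2}-\frac t{2p}.
$$

For large $M$ we may take $p=4C_1/t$, and the right side becomes $-t^2/(16C_1)$.

For the lower bound, let $N=\lceil\log_2(2M)\rceil$ and $k\ge N$. Apply Lemma 3.4 to all subsets of $\{2,\dots,N+1\}$, with $\tau=\prod_{j=2}^{N+1}(\lambda_j/2)\ge e^{-CN^2}$. □

## 5 Application to elliptic PDEs with Gaussian forcing

Consider

$$
-\operatorname{div}(a\nabla u)=f\ \text{ in }D,\qquad u=0\ \text{ on }\partial D,
$$

with a deterministic, bounded, measurable and uniformly positive coefficient $a$. Let $\mathcal S$ be the solution operator on $L^2(D)$. In [12, Section 5], the discrete solution operator is applied to each mode of an approximation of $\mu_f^d$. This multiplies the error bound by the $d$-th power of its norm. We instead apply Theorem 2.7 to the KL expansion of $u$.

**Corollary 5.1.** *Assume that $f$ has a strictly positive covariance function and $p$-summable eigenvalues for some $0<p\le1$. There is a constant $C_u$ such that, for every even $d$ and every $M\ge1$, some tensor $T$ of real symmetric rank at most $M$ satisfies*

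$$
\|\mu_u^d-T\|\le C_u\,M^{\frac12-\frac1p}\,\|\mu_u^d\|.
$$

*Proof.* The operator $\mathcal S$ is bounded, self-adjoint and injective. By the weak maximum principle, it preserves nonnegativity. The field $u=\mathcal Sf$ is Gaussian with covariance operator $\mathcal SK\mathcal S$, whose $j$-th eigenvalue is at most $\|\mathcal S\|^2\lambda_j$. For nonzero $v,w\ge0$,

$$
\langle\mathcal SK\mathcal Sv,w\rangle=\langle K\mathcal Sv,\mathcal Sw\rangle>0 .
$$

So the eigenvalues for $u$ are $p$-summable, and the largest is simple by Lemma 4.1. Theorem 2.7 gives the result. □

## 6 Conclusions

For a fixed Gaussian field and a fixed relative $L^2$ accuracy, the rank needed for the $d$-point correlation is comparable to its stable rank. When the largest KL eigenvalue is simple, the algebraic rate of [12] therefore holds uniformly in the order. This gives a theoretical reason for the mild rank growth observed there. Our results concern the ranks that can be attained, and we have not analyzed the particular TT algorithm of [12]. The numerical behavior of the signed cubature rules constructed here remains to be studied.
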